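\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\epsilon}

\title{Echo Chamber Selection in Nonparametric Learning\\ with Decision-Dependent Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When predictions influence outcomes, several different predictions can each confirm themselves. Population-level analyses of retraining conclude that the initial model decides which of these echo chambers prevails. We show that for kernel and nearest-neighbor regression, retrained on finite samples, the initial model matters only temporarily, and we identify the long-run outcome in closed form. At almost every feature value, the prediction concentrates on the global minimizer of the potential of the repeated gradient descent flow, whenever that minimizer is unique. This holds for every initialization, dimension and feature density, for self-fulfilling feedback of any strength, and under the usual consistency conditions on the bandwidth. The selected chamber depends neither on the symmetric kernel nor on the law of the noise, provided the noise can push predictions both ways. With $k$ samples per neighborhood, selection takes $e^{O(k)}$ rounds however large the total sample is, and the exponent has the right order. If the chamber extends to a feature value that has no other chamber, the number of rounds is at most of the order of the inverse bandwidth. Finally, for binary outcomes we give explicit proper losses under which retraining approaches the lowest performative risk of any stable predictor, without a model of the distribution shift.
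\end{abstract}

\section{INTRODUCTION}

A risk score can help to bring about the outcome it predicts. A borrower with a high score receives better terms and becomes more likely to repay. With a low score, the same borrower becomes more likely to default. Either score may look accurate in the next batch of data, so a learner who retrains can settle into one of several echo chambers. Which one will it be?

\citet{Dong23} posed this question in the performative prediction framework of \citet{Perdomo20}. Let $R(s_1,s_2)$ be the expected loss of the decision $s_1$ on the data induced by the decision $s_2$. They model retraining by the repeated gradient descent (RGD) flow
\begin{equation}\label{eq:flow}
\dot s=-\partial_1R(s,s),
\end{equation}
and estimate its regions of attraction. In this description the initialization decides the outcome.

In this paper, we ask the same question for a learner who predicts from features and retrains on finite samples. Each feature value $z$ has its own risk $R_z$ and its own copy of \eqref{eq:flow}, whose attracting equilibria we call echo chambers. The learner couples these copies, because it averages the data of similar individuals. As the bandwidth shrinks and the sample grows, the bias and the noise of each round both vanish, so one might expect the flow to become exact. In the long run it does not. The two errors together select a single chamber, namely the global minimizer of
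\begin{equation}\label{eq:U}
U_z(s)=\int_0^s\partial_1R_z(u,u)\,du .
\end{equation}
For the squared error, $U_z(s)=\int_0^s(u-p(z,u))\,du$, where $p(z,u)$ is the mean outcome under the score $u$. Thus two chambers are compared by the signed area between the response curve and the diagonal.

Informally, our results are as follows. Theorem~\ref{th:main} proves this selection rule for kernel and nearest-neighbor learners. It needs no smoothness in the features, no bound on the strength of self-fulfilling feedback, and no bound on the number of chambers. It is a performative counterpart of the consistency theorem of \citet{Stone77}: it says what these estimators converge to when their own predictions shape the labels. Theorem~\ref{th:time} shows how long the regions of attraction of the flow remain valid, and gives a condition for selection in polynomially many rounds. Theorem~\ref{th:align} turns the rule into a design tool. A change of loss that leaves all stable points and all regions of attraction of the flow intact makes retraining select the stable point of least performative risk.

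The mechanism is simple to describe. Sampling noise occasionally creates a small region of feature space in which the score lies in the favored chamber. Averaging makes this region grow. Destroying a large region takes many rare events in quick succession, which is far less likely than creating a small one. This comparison does not require knowing the probabilities of the rare events precisely, and that is why the law of the noise drops out.

Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:model} gives the model and two examples. Section~\ref{sec:one} analyzes a single round. Section~\ref{sec:many} contains the main results, and Section~\ref{sec:closing} discusses their limits. The longer proofs are in the appendices.

\section{BACKGROUND}\label{sec:background}

Most convergence results for retraining assume feedback weak enough to make the stable point unique \citep{Perdomo20,Mendler20,Mofakhami23}. \citet{Miller21} emphasize that stable points can have poor performative risk. Under strong feedback, computing a stable point is PPAD-hard in general \citep{Anagnostides26}, while no-regret learners reach stable mixtures of models \citep{Farina26}. \citet{Hardt26} proves convergence of regularized or normalized retraining under arbitrarily strong feedback when the retraining map is affine. These results do not choose among several isolated stable points. \citet{Dong23} treat that case locally and at the population level. Our setting, in which scores affect outcomes but not features, is known as outcome performativity \citep{Kim23}.

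For a model with finitely many parameters, selection by small noise is described by the theory of \citet{FW}, which \citet{Azizian24} develop for stochastic gradient descent. The answer there depends on the law of the noise. The same dependence is well known in evolutionary game theory \citep{Bergin96}.

The closest conceptual precedents come from coordination games. \citet{Ellison93} showed that local interaction speeds up the selection of the risk-dominant equilibrium. \citet{Lee03} showed that it makes this selection robust to state-dependent mutations. \citet{Steiner08} showed that learning from similar games spreads an action outward from games in which it is dominant. Theorem~\ref{th:time}(b) is a finite-sample relative of that result.

The area rule is the Maxwell rule for bistable fronts \citep{Fife77}. It also governs deterministic, seeded, one-dimensional recursions in spatially coupled coding \citep{Yedla14,Kudekar15}, and our energy functional is of the type used there. We borrow two further techniques: building compactly supported subsolutions on large balls \citep{Berestycki80}, and passing from deterministic growth to a stochastic system by a block argument \citep{Durrett94}. Our contribution is a selection theorem for the actual estimators, with continuous scores, random design, arbitrary measurable heterogeneity and no seed. Beyond textbook analysis and probability, the only result we import is a theorem of \citet{Toom80}, which is used for a counterexample.

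\section{PERFORMATIVE PREDICTION, LOCAL AVERAGING, AND POTENTIALS}\label{sec:model}

Features $Z\in\R^d$ have a Lebesgue density $\rho$. A \textbf{score} is a measurable function $f:\R^d\to[0,1]$. An individual with features $z$ who receives the score $s$ has outcome $Y\sim\cD_z(s)$, where $\cD$ is jointly measurable in $(z,s)$. For a loss $\ell(y,s)$ that is differentiable in $s$, define the \textbf{decoupled risk} and the \textbf{performative risk} by
\[
R_z(s_1,s_2)=\E_{Y\sim\cD_z(s_2)}\,\ell(Y,s_1),\qquad PR_z(s)=R_z(s,s).
\]
We assume that differentiation in $s_1$ and expectation can be exchanged.

In round $t$ the learner deploys $f_t$ and draws $n$ fresh independent samples $(Z_i,Y_i)$. It takes a gradient step at each sample, and fits the resulting \textbf{targets} by local averaging:
\begin{equation}\label{eq:update}
T_i=f_t(Z_i)-\alpha\,\partial_s\ell(Y_i,f_t(Z_i)),\qquad f_{t+1}(z)=\sum_{i=1}^nW_i(z)\,T_i .
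\end{equation}
For $\ell=\frac12(y-s)^2$ and $\alpha=1$ we have $T_i=Y_i$, so the learner simply refits its regression to the new labels. We consider two choices of weights.
\begin{itemize}
\item The \textbf{kernel learner} has weights $W_i(z)\propto K((z-Z_i)/h)$ that sum to one. The kernel $K$ is an even, Riemann integrable probability density that vanishes outside the unit ball. If all kernel values vanish, the learner predicts $1/2$. We put $k=nh^d$.
\item The \textbf{nearest-neighbor learner} gives weight $1/k$ to each of the $k$ samples nearest to $z$. We put $h=(k/n)^{1/d}$, and let $K$ be the uniform density on the unit ball.
\end{itemize}
In both cases, the classical conditions for consistency are $h\to0$ and $k\to\infty$.

The mean target of an individual with features $z$ and score $s$ is
\[
q(z,s)=s-\alpha\,\partial_1R_z(s,s).
\]
This is the Euler step of the flow \eqref{eq:flow}.

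\begin{assumption}[Monotone mean update]\label{as:mono}
The targets lie in $[0,1]$, and $q(z,\cdot)$ is nondecreasing for every $z$.
\end{assumption}

\begin{assumption}[Two-sided noise]\label{as:noise}
For every $\delta>0$ there is a measurable function $\kappa_\delta>0$ such that, for all $z$ and $s$, the target $T$ satisfies
\[
\Prob\big(T\ge\min\{s+\kappa,1-\delta\}\big)\ge\kappa,\qquad
\Prob\big(T\le\max\{s-\kappa,\delta\}\big)\ge\kappa,\qquad\text{where }\kappa=\kappa_\delta(z).
\]
\end{assumption}

To interpret these, take the squared error and binary outcomes with mean $p(z,s)$. For $\alpha=1$, Assumption~\ref{as:mono} says that the feedback is self-fulfilling, i.e., $p(z,\cdot)$ is nondecreasing. It may be arbitrarily steep or discontinuous. If instead $p(z,\cdot)$ is any $\Lambda$-Lipschitz function, the assumption holds for $\alpha\le1/(1+\Lambda)$. Assumption~\ref{as:noise} holds whenever $0<\inf_sp(z,s)\le\sup_sp(z,s)<1$ for each $z$.

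We call the function $U_z$ in \eqref{eq:U} the \textbf{potential}. Note that $\alpha U_z(s)=\int_0^s(u-q(z,u))\,du$. Let $s_-(z)$ and $s_+(z)$ be its smallest and largest global minimizers on $[0,1]$. When they agree, we write $s^*(z)$.

A point $z$ is \textbf{regular} if:
\begin{enumerate}
\item $\rho(z)>0$, and $z$ is a Lebesgue point of $\rho$ and of $q(\cdot,s)$ for each rational $s\in[0,1]$;
\item for each integer $j\ge1$, some set $\{\kappa_{1/j}\ge1/i\}$ with integer $i$ has Lebesgue density one at $z$.
\end{enumerate}
By the Lebesgue differentiation theorem, $\rho$-almost every point is regular. Throughout, $B_r(x)$ is a closed ball, $B_r=B_r(0)$, and $|A|$ is the volume of $A$.

\subsection{EXAMPLES}

In both examples the outcomes are binary, the loss is the squared error, and $\alpha=1$.

\subsubsection{A smooth self-fulfilling response}

\citet{Dong23} study the response $\varphi(s)=\exp(1-1/(1-(s-1)^2))$. Its flow has chambers at $0$ and $1$, and they find numerically that scores below about $0.23$ converge to $0$. Since $\int_0^1\varphi\approx0.60$, we have $U(1)-U(0)\approx-0.10$. Now flip each label with a small probability, so that Assumption~\ref{as:noise} holds, and give the individuals features with any density. Theorem~\ref{th:main} says that both of our learners end in the chamber near $1$, even from $f_0\equiv0$.

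\subsubsection{Threshold decisions}\label{sec:threshold}

Suppose that individuals with $s\ge\tau$ receive a benefit, which raises their success probability from $p_0(z)$ to $p_1(z)$. If $0<p_0<\tau<p_1<1$, both $p_0$ and $p_1$ are chambers, and
\[
U_z(p_1)-U_z(p_0)=\tfrac12(\tau-p_0)^2-\tfrac12(p_1-\tau)^2 .
\]
In the long run, the benefit goes to those with $(p_0(z)+p_1(z))/2>\tau$, and not to those with the reverse inequality.

This differs from selection in a one-parameter model. Let $p_0$ and $p_1$ be constant, and consider a learner who ignores the features and predicts the mean of the $n$ labels. Its side of $\tau$ is a two-state Markov chain. The chain leaves the chamber $p_j$ with probability $\exp(-n\,\mathrm{KL}(\tau\|p_j)+o(n))$, where $\mathrm{KL}$ is the binary relative entropy. For $(p_0,\tau,p_1)=(0.01,0.2,0.45)$ the two exponents are about $0.43$ and $0.14$, so this learner selects $p_0$. Our learners select $p_1$, although the features they use are irrelevant to the outcome.

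\section{ANALYSIS OF A SINGLE ROUND OF RETRAINING}\label{sec:one}

On the scale of the bandwidth, one round is close to the map $f\mapsto K*q(f)$, with the feature argument of $q$ frozen. We first construct a compactly supported profile that this map reproduces with room to spare. This is the only step that uses the potential or the evenness of $K$.

\begin{proposition}[Existence of droplets]\label{pr:drop}
Let $q:[0,1]\to[0,1]$ be nondecreasing, let $s_-$ be the smallest minimizer of $U(s)=\int_0^s(y-q(y))\,dy$ on $[0,1]$, and let $\theta<s_-$. Then there are $\eta>0$ and a compactly supported measurable $v:\R^d\to[0,1]$ such that $u=K*v$ satisfies
\[
u\le s_-,\qquad u(0)>\theta+3\eta,\qquad v\le q\big((u-3\eta)_+\big)\quad\text{a.e.}
\]
\end{proposition}

\begin{proof}
If $\theta<0$, take $v=0$ and $\eta$ small. So let $\theta\ge0$, and fix $\theta'\in(\theta,s_-)$. We have $q\le s_-$ on $[0,s_-]$, because either $s_-=1$ or the right derivative of $U$ at $s_-$ is nonnegative. Replacing $q$ by $\min\{q,s_-\}$ therefore leaves $U$ unchanged on $[0,s_-]$ and makes it nondecreasing afterwards. So we may assume $q\le s_-$, and then the first claim follows from the third.

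Extend $q$ to $\R$ by its values at the endpoints, and put
\[
G(s)=\int_0^sq(y-4\eta)\,dy,\qquad U_\eta(s)=\tfrac12s^2-G(s).
\]
The function $G$ is convex. The function $U_\eta$ attains its minimum $\mu$ over $\R$ at some $\hat s\in[0,1]$, and $|U_\eta-U|\le4\eta$ on $[0,1]$. Choose $\eta$ so small that $3\eta<\theta'-\theta$ and $U_\eta\ge\mu+\gamma$ on $[0,\theta']$ for some $\gamma>0$. Let $G^*(y)=\sup_s(sy-G(s))\in[0,\infty]$. Then $G^*(y)\ge y^2-G(y)$. Equality holds at $\hat s$, since minimality gives $\hat s\le G'(\hat s-)\le G'(\hat s+)\le\hat s$.

For $r>1$, minimize
\[
\mathcal E(v)=\int_{B_r}G^*(v)-\frac12\int v\,(K*v)
\]
over measurable $v$ with values in $[0,1]$ that vanish outside $B_r$. This set is weakly compact in $L^2(B_r)$. The first term is convex and, by Fatou's lemma, lower semicontinuous, hence weakly lower semicontinuous. The second term is weakly continuous, since convolution with $K$ is a compact operator on $L^2(B_r)$. So a minimizer $v$ exists.

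Let $u=K*v$ and $v'=q(u-4\eta)1_{B_r}$. Compare $v$ with $v+b(v'-v)$ and let $b\downarrow0$. Convexity of $G^*$ and evenness of $K$ give
\[
\int_{B_r}\big(G^*(v)-uv\big)\le\int_{B_r}\big(G^*(v')-uv'\big)=-\int_{B_r}G(u).
\]
Since $G^*(v)-uv\ge-G(u)$ pointwise, equality holds a.e.\ on $B_r$. Thus $v\in\partial G(u)$ there, which gives $v\le q((u-3\eta)_+)$. Outside $B_r$ this inequality is trivial.

It remains to bound the height of $u$. Since $\int v(K*v)\le\int v^2$,
\[
\mu|B_r|+\gamma\,|\{v\le\theta'\}\cap B_r|\le\int_{B_r}U_\eta(v)\le\mathcal E(v)\le\mathcal E(\hat s1_{B_r})\le\mu|B_r|+\tfrac12|B_r\setminus B_{r-1}|.
\]
Hence $\int u=\int v\ge\theta'|B_r|(1-O(1/r))$. As $u$ vanishes outside $B_{r+1}$, we get $\sup u>\theta+3\eta$ for large $r$. A translation completes the proof.
\end{proof}

Next, we compare the estimator with the convolution. Fix $z_0$ with $\rho(z_0)>0$, and use the coordinate $x=(z-z_0)/\sigma$. Here $\sigma=h$ for the kernel learner, while for the nearest-neighbor learner $\sigma$ is defined by $n\rho(z_0)\sigma^d|B_1|=k$. Put $\nu=n\rho(z_0)\sigma^d$. In both cases $\sigma/h$ and $\nu/k$ are constants. We regard all functions of $z$ as functions of $x$, and write $m_t=q(z,f_t(z))$.

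Tile the $x$-space by cubes of side $\beta$, called \textbf{cells}, and fix a tolerance $\eps$. A cell $Q$ is \textbf{flat} if $\int_Q|\rho/\rho(z_0)-1|\,dx\le\eps|Q|$. In a given round, let $N_Q$ be the number of samples in $Q$ and $S_Q$ the sum of their targets. The cell has a \textbf{good count} if $|N_Q-\E N_Q|\le\eps\nu|Q|$. It is \textbf{good} if, in addition, $|S_Q-\E S_Q|\le\eps\nu|Q|$, and \textbf{bad} otherwise. These expectations are conditional on the past.

\begin{proposition}[Sampling errors]\label{pr:sample}
For every accuracy $\zeta>0$ there are $\beta,\eps,c_0,C'>0$, independent of $n$, $h$ and $f_t$, with the following properties. The side $\beta$ can be taken arbitrarily small.
\begin{enumerate}
\item[(a)] If all cells meeting $B_1(x)$ are flat and good, then $|f_{t+1}(x)-(K*m_t)(x)|\le\zeta$.
\item[(b)] If all cells meeting $B_2(x)$ are flat and have good counts, then the weights at $x$ are at most $C'/k$ and vanish for samples outside $B_2(x)$.
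\item[(c)] Any $j$ given distinct pairs (flat cell, round) are all bad with probability at most $(4e^{-c_0k})^j$. This also holds conditionally on the history before these rounds.
\end{enumerate}
\end{proposition}

\begin{proof}
On a flat and good cell, $N_Q/\nu$ is within $2\eps|Q|$ of $|Q|$, and $S_Q/\nu$ is within $2\eps|Q|$ of $\int_Qm_t$. Let $K_Q^+$ and $K_Q^-$ be the supremum and infimum of $K(x-\cdot)$ on $Q$, and let $X_i$ be the rescaled features. Then
\[
\Big|\frac1\nu\sum_iK(x-X_i)T_i-(K*m_t)(x)\Big|\le\sum_Q(K_Q^+-K_Q^-)|Q|+2\eps\sum_QK_Q^+|Q| .
\]
By Riemann integrability, the right side tends to zero with $\beta$ and $\eps$, uniformly in $x$. Using only the counts, the same bound holds for $|\nu^{-1}\sum_iK(x-X_i)-1|$. This proves (a) and (b) for the kernel learner.

For the nearest-neighbor learner, these two sums are $k^{-1}\sum_{X_i\in B_1(x)}T_i$ and $N/k$, where $N$ counts the samples in $B_1(x)$. These samples and the $k$ nearest samples form nested sets. Their target sums thus differ by at most $|N-k|$, which gives (a). For small $\beta$ and $\eps$, the ball $B_2(x)$ contains at least $k$ samples, which gives (b).

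For (c), consider $j$ cells in one round. In each cell, choose which of $N_Q$ and $S_Q$ deviates, and in which direction. There are $4^j$ choices. For each choice, the signed sum of these statistics exceeds its mean by $j\eps\nu\beta^d$. It is a sum of $n$ independent variables in $[-1,1]$, with total variance at most $2j\nu\beta^d$. For $\eps\le1$, Bernstein's inequality bounds the probability by $\exp(-j\eps^2\nu\beta^d/6)$. Successive conditioning handles several rounds.
\end{proof}

We now combine the two propositions. Fix $\theta<s_-(z_0)$, and take $u,v,\eta$ from Proposition~\ref{pr:drop} applied to $q(z_0,\cdot)$. Let $u$ vanish outside $B_r$. As the convolution of an integrable function with a bounded one, $u$ is uniformly continuous. Choose $a\in(0,1]$ such that $|u(x)-u(x')|\le\eta$ whenever $|x-x'|\le a$. We say that a score $f$ \textbf{covers} the point $y$ if
\[
f(x)\ge u(x-y)-2\eta\quad\text{for all }x .
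\]
This constrains $f$ only on $B_r(y)$, and it implies $f(y)>\theta$.

Take a tiling with accuracy $\zeta\le\eta/2$. Fix an integer $I\ge1/\eta$, and measure the heterogeneity of the population by
\[
e(x)=\max_{0\le i\le I}|q(z_0+\sigma x,i/I)-q(z_0,i/I)| .
\]

\begin{proposition}[Growth of droplets]\label{pr:grow}
Suppose that $f_t$ covers $y$, that all cells meeting $B_{r+2}(y)$ are flat and good, and that $K*e\le\eta/2$ on $B_{r+1}(y)$. Then $f_{t+1}$ covers every point of $B_a(y)$.
\end{proposition}

\begin{proof}
For each $x$, some grid point $i/I$ lies between $(u(x-y)-3\eta)_+$ and $(u(x-y)-2\eta)_+\le f_t(x)$. By monotonicity of $q$ and Proposition~\ref{pr:drop}, $m_t\ge v(\cdot-y)-e$ almost everywhere. Proposition~\ref{pr:sample}(a) then gives, for $x\in B_{r+1}(y)$ and $y'\in B_a(y)$,
\[
f_{t+1}(x)\ge u(x-y)-\eta\ge u(x-y')-2\eta .
\]
Since $B_r(y')\subset B_{r+1}(y)$, the claim follows.
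\end{proof}

\section{ANALYSIS OF REPEATED RETRAINING}\label{sec:many}

Assumptions~\ref{as:mono} and~\ref{as:noise} are in force throughout this section, and the learner is either of the two in Section~\ref{sec:model}. Constants may depend on $\rho,\cD,\ell,\alpha,K$ and on the quantities fixed in each statement. They never depend on $n$, $h$, $t$ or $f_0$.

\begin{theorem}[Echo chamber selection]\label{th:main}
Let $z_0$ be regular and let $\delta>0$. There are $c,C,h_0,k_0>0$ such that, whenever $h\le h_0$ and $k\ge k_0$,
\[
\Prob\big(s_-(z_0)-\delta\le f_t(z_0)\le s_+(z_0)+\delta\big)\ge1-e^{-ck}
\]
for every initial score $f_0$ and every $t\ge e^{Ck}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[Limit of nonparametric retraining]\label{co:limit}
Suppose $U_z$ has a unique minimizer for $\rho$-almost every $z$. If $h\to0$, $k\to\infty$ and $(\log t)/k\to\infty$, then, for arbitrary initial scores,
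\[
\E\int|f_t(z)-s^*(z)|\,\rho(z)\,dz\to0 .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} at each regular point, and use dominated convergence.
\end{proof}

The waiting time in Theorem~\ref{th:main} depends on the sample only through $k$. It is polynomial in $n$ if $k=O(\log n)$, and $n^{o(1)}$ if $k=o(\log n)$. The next theorem shows that a wait of this kind cannot be avoided in general, and identifies a situation in which it can.

\begin{theorem}[Time scales]\label{th:time}
Let $\rho$ be continuous and positive on an open set $O$ that contains $z_0$. In each of the following cases there are $c,C>0$ such that the conclusion holds for all small $h$ and large $k$.
\begin{enumerate}
\item[(a)] \emph{Memory.} Suppose that, for some $\zeta>0$ and all $z\in O$, the map $q(z,\cdot)$ sends $[s_1,s_2]$ into $[s_1+\zeta,s_2-\zeta]$. If $f_0(O)\subset[s_1,s_2]$, then
\[
\Prob\big(f_t(z_0)\notin[s_1,s_2]\big)\le Ct^{d+1}e^{-ck}\qquad\text{for }1\le t\le c/h .
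\]
\item[(b)] \emph{Fast selection.} Suppose that $z\mapsto q(z,\cdot)$ is continuous on $O$ in the supremum norm, and that $z_0$ is regular. Let $\Gamma\subset O$ be a path from some $z_1$ to $z_0$, along which $U_z$ has a unique minimizer. Suppose there are $\gamma<1$ and $\eta_0>0$ such that
\begin{equation}\label{eq:attract}
|q(z,s)-s^*(z)|\le\gamma\,|s-s^*(z)|
\end{equation}
for all $z\in\Gamma$ and $|s-s^*(z)|\le\eta_0$, and for all $s\in[0,1]$ when $z=z_1$. Then, for fixed $\delta>0$ and every $f_0$,
\[
\Prob\big(|f_t(z_0)-s^*(z_0)|>\delta\big)\le Ch^{-d-1}e^{-ck}\qquad\text{for all }t\ge C/h .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:time}.
\end{proof}

Part (a) applies to chambers that do not minimize the potential. When $k=o(\log n)$, it shows that they survive for $e^{\Omega(k)}$ rounds, so the exponent in Theorem~\ref{th:main} has the right order. In part (b), the error tends to zero when $k/\log n\to\infty$, and the number of rounds is $O((n/k)^{1/d})$. In the example of Section~\ref{sec:threshold}, the point $z_1$ can be any individual who would clear the threshold even without the benefit.

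Forgetting the initialization on the time scale $e^{O(k)}$ is not a consequence of noise and averaging alone.

\begin{proposition}[Evenness cannot be dropped]\label{pr:toom}
Let $Z$ be uniform on $[-1,1]^2$, and take the example of Section~\ref{sec:threshold} with $p_0=0.2$, $p_1=0.8$ and $\tau\in(0.45,0.55)$. There is a kernel with mean zero, satisfying all our conditions except evenness, with the following property. For both $f_0\equiv p_0$ and $f_0\equiv p_1$, the probability that $f_t(0)$ is on the same side of $\tau$ as $f_0$ tends to one as $k\to\infty$, uniformly over small $h$ and $t\le c/h$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:toom}.
\end{proof}

\subsection{Performative alignment}

We now relate the selected chamber to the performative risk. \citet{Dong23} call $g_z(s)=\partial_2R_z(s,s)$ the performative perturbation. They show that the flow stays near a local risk minimizer when this perturbation is small, and converges to it when the perturbation is suitably aligned. In our setting both statements have global versions, which need no curvature assumption.

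\begin{corollary}[Global alignment]
Suppose $R_z$ is continuously differentiable. Every minimizer $s^*$ of $U_z$ satisfies
\[
PR_z(s^*)-\min_sPR_z(s)\le\int_0^1|g_z(s)|\,ds .
\]
If $PR_z$ has a unique global minimizer $s^\circ$ and $(s-s^\circ)g_z(s)\le0$ for all $s$, then $s^*=s^\circ$.
\end{corollary}

\begin{proof}
Since $PR_z'=U_z'+g_z$, we have $PR_z(s^*)-PR_z(s)\le\int_s^{s^*}g_z$ for every $s$. Take $s$ to be a global minimizer of $PR_z$.
\end{proof}

In general, the selected chamber need not be the best one. In the numerical instance of Section~\ref{sec:threshold}, it has the larger squared error. However, the potential depends on the loss, which the learner controls.

Let $Y$ be binary with mean $p(z,s)$, and evaluate scores by $PR(f)=\E(Y-f(Z))^2$, with $Y$ drawn under $f$. A score is \textbf{performatively stable} if $f(z)=p(z,f(z))$ almost surely. Its risk is then $\E H(f(Z))$, where $H(s)=s(1-s)$. For an integer $\lambda\ge1$ and $\xi\in[0,1]$, define
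\begin{equation}\label{eq:loss}
\ell(y,s)=\int_y^sw(u)(u-y)\,du,\qquad w(u)=e^{-\lambda H(u)-\xi u}.
\end{equation}
This is a strictly proper loss, written in the weighted form of \citet{Schervish89}. Its flow $\dot s=w(s)(p(z,s)-s)$ has the same equilibria and regions of attraction as that of the squared error. The parameter $\xi$ serves only to break ties.

\begin{theorem}[Selection of the best stable score]\label{th:align}
Suppose that, for every $z$, the function $p(z,\cdot)$ is $\Lambda$-Lipschitz with values in $(0,1)$, and that $p(z,s)-s$ has finitely many zeros and changes sign at each. Retrain with the loss \eqref{eq:loss} and $\alpha=1/(\lambda+\Lambda+2)$. Then, for almost every $\xi$ and arbitrary initial scores,
\[
\lim_{\lambda\to\infty}\ \lim\ \E\,PR(f_t)=\min\{PR(f):f\text{ is performatively stable}\},
\]
where the inner limit is taken as in Corollary~\ref{co:limit}.
\end{theorem}

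\begin{proof}
The targets $s+\alpha w(s)(Y-s)$ lie in $[0,1]$. They satisfy Assumption~\ref{as:noise}, because $w$, $p(z,\cdot)$ and $1-p(z,\cdot)$ are bounded away from zero. The function $w(s)(p(z,s)-s)$ is $(\lambda+\Lambda+2)$-Lipschitz, so Assumption~\ref{as:mono} holds.

We have $U_z'(s)=w(s)(s-p(z,s))$, which is negative at $0$ and positive at $1$. So every minimizer of $U_z$ is a fixed point of $p(z,\cdot)$. For distinct fixed points $s$ and $s'$, the difference $U_z(s')-U_z(s)$ is, as a function of $\xi$, the Laplace transform of a nonzero compactly supported function. It thus has finitely many zeros in $[0,1]$. By Fubini's theorem, for almost every $\xi$ and every integer $\lambda$, the minimizer $s^*_\lambda(z)$ is unique for almost every $z$. The conditional squared error is Lipschitz in the score, uniformly in $z$. By Corollary~\ref{co:limit}, the inner limit is therefore $\E H(s^*_\lambda(Z))$.

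Fix $z$. Let $\bar s$ be a fixed point with the least value of $H$, and let $s'$ be a fixed point with $H(s')>H(\bar s)$. Then $\bar s\ne1/2$. We treat $\bar s>1/2$; the other case is its mirror image. Here $\bar s$ is the largest fixed point, so $p(z,s)<s$ to its right. By the sign change, $p(z,s)>s$ on some interval $[\bar s-2b,\bar s)\subset(1/2,1)$. Take $b$ so small that $H(\bar s-b)<H(s')$, and put $c_b=e^{-1}\int_{\bar s-b}^{\bar s}(p(z,s)-s)\,ds>0$. Since $H$ decreases with the distance from $1/2$,
\[
U_z(\tfrac12)-U_z(\bar s)\ge c_be^{-\lambda H(\bar s-b)}-e^{-\lambda H(\bar s-2b)},\qquad
|U_z(\tfrac12)-U_z(s')|\le e^{-\lambda H(s')} .
\]
Hence $U_z(\bar s)<U_z(s')$ for large $\lambda$. There are finitely many $s'$, so $H(s^*_\lambda(z))=H(\bar s)$ for all large $\lambda$. Dominated convergence completes the proof.
\end{proof}

The learner in Theorem~\ref{th:align} never randomizes its scores and never estimates the response. It needs only an upper bound on $\Lambda$.

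\section{CLOSING REMARKS}\label{sec:closing}

For kernel and nearest-neighbor learners, the regions of attraction of the RGD flow describe a transient. Afterwards, the score at almost every feature value lies at the global minimizer of the potential of that flow. Two losses with the same equilibria and the same regions of attraction can thus have different long-run outcomes, and this freedom is enough to approach the best stable predictor.

The results have limits. The constants are not explicit, and they may be very large in high dimension, near ties, or for large $\lambda$. At an exact tie we only confine the score to the interval between the minimizers. The proofs use scalar scores, nonnegative averaging weights and a fixed feature distribution. We do not know whether the same rule holds for kernel ridge regression or neural networks, or what replaces it when individuals also change their features.

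\appendix

\section{PROOF OF THEOREM~\ref{th:main}}\label{app:main}

Replacing $f$ by $1-f$ and $T$ by $1-T$ preserves both assumptions and reflects the potential. It therefore suffices to prove the lower bound. Put $\theta=s_-(z_0)-\delta$. Fix $u,\eta,r,a$, the tiling and $c_0$ as in Section~\ref{sec:one}.

Since $z_0$ is regular, the following holds on any fixed bounded region of $x$-space once $h$ is small: all cells are flat, and $K*e\le\eta/2$. The whole proof takes place in one such region. Its size is fixed in Step 2, and $h_0$ and $k_0$ are chosen last.

\paragraph{Step 1: creating a droplet.}
We show that there are constants $L$ and $C_0$ such that, whatever the history up to time $t$,
\begin{equation}\label{eq:nucleate}
\Prob(f_{t+L}\text{ covers }0\mid\text{history})\ge e^{-C_0k}.
\end{equation}
Take an integer $j\ge1/\eta$. By regularity, there is $\kappa\in(0,\eta]$ such that $A=\{\kappa_{1/j}\ge\kappa\}$ has density one at $z_0$. Put $L=\lceil2/\kappa\rceil$.

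In a given round, let $F$ be the event that all cells meeting $B_{r+2L}$ have good counts, and that they contain at most $\kappa k/(2C')$ samples outside $A$. This event depends only on the features. The expected number of these samples outside $A$ is $o(k)$ as $h\to0$. By Markov's inequality and Proposition~\ref{pr:sample}(c), $\Prob(F)\ge1/2$ for small $h$ and large $k$. On $F$, the cells contain at most $C''k$ samples, for a constant $C''$.

Suppose the current score is at least $b$ on $B_{r'+2}$, where $r'+2\le r+2L$. Given the features, the targets are independent. So, by Assumption~\ref{as:noise}, with probability at least $\frac12\kappa^{C''k}$ the event $F$ occurs and every sample in $A\cap B_{r'+2}$ has a target of at least $\min\{b+\kappa,1-\eta\}$. By Proposition~\ref{pr:sample}(b), all other samples have total weight at most $\kappa/2$ at each point of $B_{r'}$. The next score is then at least
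\[
\min\{b+\kappa/2,\ 1-\eta-\kappa/2\}\quad\text{on }B_{r'} .
\]
Start from $b=0$ on $B_{r+2L}$, and repeat this $L$ times. The resulting score is at least $1-2\eta$ on $B_r$, so it covers $0$. This proves \eqref{eq:nucleate}.

\paragraph{Step 2: keeping many droplets.}
Consider the \emph{sites} $y_i=(ia,0,\dots,0)$ for $0\le i<N$. Call a cell \emph{relevant} to $y_i$ if it meets $B_{r+2}(y_i)$. Each cell is relevant to at most $D$ sites, where $D$ does not depend on $N$. The constants $c_0$, $C_0$ and $L$ do not depend on $N$ either. We may therefore choose integers
\[
J\ge1+C_0/c_0,\qquad N=2DJ+1,\qquad M=JN+J+L .
\]
Call a round \emph{clean} if all relevant cells are good. Proposition~\ref{pr:grow} has two consequences.
\begin{enumerate}
\item A round with $j$ bad relevant cells uncovers at most $Dj$ sites.
\item A clean round uncovers no site. It also covers a new site, unless the set of covered sites is empty or already full.
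\end{enumerate}
Call a score \emph{healthy} if it covers at least $DJ+1$ sites, and call $M$ consecutive rounds an \emph{epoch}.

Suppose an epoch starts healthy and contains fewer than $J$ bad pairs (relevant cell, round). By the first consequence, some site is covered at all times in the epoch. The clean rounds number at least $JN$ and form at most $J$ runs, so one run has length at least $N$. By the second consequence, all sites are covered at the end of this run. Fewer than $DJ$ sites are lost afterwards, so the epoch ends healthy. By Proposition~\ref{pr:sample}(c) and a union bound over sets of $J$ pairs, an epoch that starts healthy ends unhealthy with conditional probability at most
\begin{equation}\label{eq:die}
C_1e^{-c_0Jk}\le C_1e^{-(C_0+c_0)k}.
\end{equation}

\paragraph{Step 3: comparing the two rates.}
Any $3M$ given rounds are all clean with conditional probability at least $1-C_2e^{-c_0k}$, which exceeds $1/2$ for large $k$. By \eqref{eq:nucleate}, an epoch that starts from any score therefore ends healthy with probability at least $\pi=\frac12e^{-C_0k}$. Indeed, it suffices that $0$ is covered after $L$ rounds and that the remaining rounds are clean.

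For consecutive epochs starting at any fixed time, let $P_j$ be the probability that the score is unhealthy after $j$ epochs. By \eqref{eq:die}, $P_{j+1}\le(1-\pi)P_j+C_1e^{-(C_0+c_0)k}$. Hence
\begin{equation}\label{eq:rec}
P_j\le e^{-\pi j}P_0+2C_1e^{-c_0k}.
\end{equation}
Align the epochs so that the last one ends at time $t$. If it starts healthy and all its rounds are clean, then $f_t$ covers every site. In particular it covers $y_0=0$, so $f_t(z_0)>\theta$. Thus
\[
\Prob\big(f_t(z_0)\le\theta\big)\le\exp\big(-\pi(t/M-2)\big)+(2C_1+C_2)e^{-c_0k}.
\]
For $t\ge e^{(C_0+1)k}$ and large $k$, the right side is at most $\frac12e^{-c_0k/2}$. This proves the theorem. \qed

\medskip
We record one consequence for Appendix~\ref{app:time}. Conditionally on any history in which $f_{t_0}$ covers $0$,
\begin{equation}\label{eq:keep}
\Prob\big(f_t(z_0)\le\theta\big)\le C_3e^{-c_0k}\qquad\text{for every }t\ge t_0 .
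\end{equation}
If $t\le t_0+3M$, this holds because clean rounds keep $0$ covered. Otherwise, start the epochs at the time in $[t_0+M,t_0+2M)$ that is congruent to $t$ modulo $M$. Then $P_0\le C_2e^{-c_0k}$, and we conclude from \eqref{eq:rec} as before.

\section{PROOF OF THEOREM~\ref{th:time}}\label{app:time}

\paragraph{Part (a).}
Take the tiling at $z_0$ with accuracy $\zeta$. If $t\le c/h$ with $c$ small, then all cells meeting $B_t$ lie in $O$, and they are flat by continuity of $\rho$. Suppose they are all good in the first $t$ rounds. By Proposition~\ref{pr:sample}(a) and induction, $f_j$ takes values in $[s_1,s_2]$ on $B_{t-j}$ for every $j\le t$. There are $O(t^{d+1})$ pairs (cell, round) involved, so Proposition~\ref{pr:sample}(c) and a union bound give the claim.

\paragraph{Part (b).}
By reflection, it suffices to prove the lower bound. The potential depends continuously on $z$ in the supremum norm and has a unique minimizer on $\Gamma$. So $s^*$ is continuous on $\Gamma$.

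For each $z\in\Gamma$, carry out the construction of Section~\ref{sec:one} with base point $z$ and level $\theta_z=s^*(z)-\min\{\delta,\eta_0/2\}$. Call the droplet $u_z$ and its margin $\eta_z$, and use the accuracy $\zeta_z=\frac12(1-\gamma)\min\{\eta_z,\eta_0\}$. Choose an open ball $O_z$ around $z$ in feature space, independent of $h$, whose double lies in $O$. Take it so small that:
\begin{itemize}
\item all cells inside the doubled ball are flat;
\item $\sup_s|q(z',s)-q(z,s)|\le\zeta_z$ for all $z'$ in the doubled ball;
\item $|s^*-s^*(z)|\le\eta_0/4$ on $\Gamma\cap O_z$.
\end{itemize}
Since $\Gamma$ is connected, there is a finite chain of these balls from $O_{z_1}$ to $O_{z_0}$ in which consecutive balls share a point of $\Gamma$.

Let $t_0=\lceil C_4/h\rceil$ for a large constant $C_4$. Suppose that, for every ball in the chain, all cells of its tiling inside the doubled ball are good in the first $t_0$ rounds. This fails with probability $O(h^{-d-1}e^{-ck})$. On this event, for small $h$, two facts hold for each ball $O_z$ of the chain.

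\emph{Lifting.} Suppose the score is at least $s^*(z)-\Delta$ on a fixed open ball inside $O_z$, where $\Delta\le\eta_0$, or $\Delta\le1$ if $z=z_1$. By monotonicity, \eqref{eq:attract} and Proposition~\ref{pr:sample}(a), the next score satisfies the same bound with $\gamma\Delta+2\zeta_z$ in place of $\Delta$, on a ball whose radius is smaller by $O(h)$. This recursion preserves the condition $\Delta\le\eta_0$, and it gives $\Delta\le2\eta_z$ after a bounded number of rounds. Since $u_z\le s^*(z)$, the score then covers the center of the ball.

\emph{Spreading.} Suppose the score covers one point of $O_z$. By Proposition~\ref{pr:grow}, it covers all of $O_z$ after $O(1/h)$ rounds, and continues to do so until time $t_0$. In particular, it exceeds $\theta_z$ on $O_z$.

Lifting applies in $O_{z_1}$ from the start, with $\Delta=1$. If $O_{z'}$ follows $O_z$ in the chain, then $\theta_z\ge s^*(z')-\eta_0$. So after spreading in $O_z$, lifting for $z'$ applies to a ball in $O_z\cap O_{z'}$. Proceeding along the chain, we find that $f_{t_0}$ covers the point $z_0$ if $C_4$ is large enough. Equation~\eqref{eq:keep} extends the bound to every $t\ge t_0$. \qed

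\section{PROOF OF PROPOSITION~\ref{pr:toom}}\label{app:toom}

We use the stability theorem of \citet{Toom80} in the following form. Let $A_1,\dots,A_m$ be finite nonempty subsets of $\mathbb Z^2$ whose convex hulls have no common point. Consider the rule on $\{0,1\}^{\mathbb Z^2}$ that sets a site $j$ to $1$ exactly when, for some $i$, all sites of $j+A_i$ were $1$ in the previous step. Consider any random evolution from the all-ones state in which, for every finite set $S$ of space-time points, the rule is violated throughout $S$ with probability at most $\chi^{|S|}$. Then the probability of a $0$ at a given space-time point tends to zero as $\chi\to0$, uniformly over points and over such evolutions.

Let $b_1,b_2,b_3$ be the vertices of an equilateral triangle centered at the origin, with $|b_i|=1/2$. Let $K$ be uniform on the three discs of radius $0.01$ around them. Proposition~\ref{pr:sample} does not use evenness. Apply it at $z_0=0$ with $\zeta=0.05$ and $\beta\le0.005$, and index the cells by $\mathbb Z^2$. Put $V_i=\{j\in\mathbb Z^2:|\beta j+b_i|\le0.02\}$, and let $A_1,A_2,A_3$ be the unions of two of the $V_i$. Their convex hulls lie within $0.02/\beta$ of the three sides of a triangle with inradius $0.25/\beta$, so they have no common point.

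Let $f_0\equiv0.8$, and call a cell \emph{high} if $f_t\ge\tau$ on it. If all cells of some $j+A_i$ are high, then on the cell $j$ we have
\[
K*m_t\ge\tfrac23(0.8)+\tfrac13(0.2)=0.6 .
\]
That cell is therefore high in the next round, unless a cell within distance $1$ of it is bad.

For the cells that meet $[-\frac12,\frac12]^2$ in feature space, declare an \emph{error} in each round in which such a bad cell occurs. Declare no errors elsewhere. Run the rule from the all-ones state, forcing a $0$ at every error. For $t\le c/h$, all cells that can influence the origin by time $t$ meet that square. By induction, each cell in this backward cone that is in state $1$ is high.

Each error depends on at most $D$ pairs (cell, round), and each pair affects at most $D$ errors, for a constant $D$. Errors throughout a set $S$ thus require at least $|S|/D$ bad pairs among at most $D|S|$ given ones. By Proposition~\ref{pr:sample}(c), for large $k$ this has probability at most $\chi^{|S|}$, where $\chi=2^D(4e^{-c_0k})^{1/D}\to0$. Toom's theorem gives the claim for $f_0\equiv0.8$. For $f_0\equiv0.2$, apply the same argument to the cells on which $f_t<\tau$, using $K*m_t\le0.4$. \qed

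\end{document}
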